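# When Does the Condition Number Control Topology? A Sharp Threshold at √2

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a ReLU classifier for manifold data can be bounded in terms of the total Betti number $\beta$ and the reach $\tau$. We ask whether the reach controls the Betti numbers when neither the intrinsic nor the ambient dimension is bounded. For data in a ball of radius $R$, the answer changes at $R/\tau=\sqrt2$. Below any smaller constant, compact sets of all dimensions together have only finitely many fundamental groups, and finitely many homology groups in each degree. At $\sqrt2$, every homotopy type of thickened 1-manifold occurs. Worst-case network size has the same threshold: it is constant below $\sqrt2$, linear in the ambient dimension at $\sqrt2$, and exponential above.

## 1 Introduction

High-dimensional data are commonly modeled as samples from a manifold, and the shape of that manifold affects how large a classifier must be. Two descriptors of shape are standard. The Betti numbers count components and holes. The reach (Federer, 1959) measures how sharply the manifold bends and how closely it approaches itself.

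Yao, Goswami and Chen (2024) combine the two for *thickened 1-manifolds*, which are assembled from balls and solid tori. They map the data to a geometrically simple representative of the same topological type and classify there. Their size bound has one term in the total Betti number $\beta$ and separate terms in the condition number $1/\tau$.

This construction raises a question: **how well conditioned can a representative of a complicated type be?** Reach grows under dilation, so we measure conditioning by $\kappa=R/\tau$, where $R$ is the radius of the smallest enclosing ball. In a fixed ambient dimension, covering arguments show that large $\beta$ forces large $\kappa$. A latent space, however, can have any dimension. Covering arguments then give no bound, since even a round sphere needs exponentially many small patches.

We show that a dimension-free bound exists, and we determine its exact range.

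**Main Theorem (Informal).** *Consider thickened 1-manifolds with $\kappa\le\kappa_0$, in all intrinsic and ambient dimensions.*

1. *If $\kappa_0<\sqrt2$, they have finitely many homotopy types, so $\beta$ is bounded in terms of $\kappa_0$ alone. Up to any fixed degree, the same finiteness holds for arbitrary compact sets.*
2. *If $\kappa_0\ge\sqrt2$, every homotopy type in the family occurs.*
3. *The worst-case size of an exact ReLU classifier on $\mathbb R^D$ is at most $2$, is $D/2+O(1)$, or is $e^{\Theta(D)}$, according as $\kappa_0$ is below, at, or above $\sqrt2$.*

We also compute the best possible conditioning when every component has genus at most two. It is $\sqrt{2-2/\beta}$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and explains the arguments. Complete proofs are in the appendix.

## 2 Related Works

**Network size and topology.** Bianchini and Scarselli (2014) and Ergen and Grillo (2024) bound the Betti numbers of decision regions in terms of the architecture. Naitzat et al. (2020) track the total Betti number of data through a trained network. Yao et al. (2024) bound network size using both $\beta$ and $\tau$. We study the relation between these two parameters themselves.

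**Finiteness theorems.** Cheeger (1970), Grove and Petersen (1988) and Petersen (1990) prove that spaces with controlled geometry have finitely many topological types. Niyogi et al. (2008) recover homology from a sample whose size depends on reach, volume and dimension. These results need a bound on the dimension or on covering numbers at a small scale. Our finiteness theorem needs neither. It uses one packing number, at a scale that may be arbitrarily close to $2\tau$.

**Small curvature in a ball.** Gromov (2022) embeds every closed manifold in a high-dimensional unit ball with normal curvatures below $\sqrt3$. Petrunin (2024) shows that curvatures below $2/\sqrt3$ force a topological sphere. Chodosh and Li (2026) prove the differentiable version and find the optimum for $S^n\times S^1$. Chow and Wan (2026) prove rigidity of Veronese embeddings under additional intrinsic hypotheses. These papers treat closed smooth manifolds under a curvature bound, which is weaker than a reach bound. We assume a reach bound, allow boundary and corners, and obtain finiteness on the whole range $\kappa_0<\sqrt2$. To our knowledge, this dimension-free finiteness is new, even for the first Betti number.

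**Tools.** The constant $\sqrt2$ originates in Rankin's (1955) bound for finite point sets. The use of three separated points follows Petrunin (2024), and we find them by a cup-product argument of the kind used by Farber (2003). Our finite model is a metric analogue of the minimal complexes of Eilenberg and Zilber (1950).

## 3 Preliminaries

All sets $\mathcal M\subset\mathbb R^D$ are nonempty and compact. Betti numbers are taken over any fixed field, and $\beta(\mathcal M)=\sum_j\beta_j(\mathcal M)$.

**Thickened 1-manifolds.** For $d\ge2$, let $V_g^d$ be the boundary connected sum of $g$ copies of $S^1\times B^{d-1}$, with $V_0^d=B^d$. Equivalently, $V_g^d$ is a $d$-ball with $g$ orientably attached 1-handles. We call $g$ its genus.

**Definition 1 (Thickened 1-Manifold Family; Yao et al., 2024).** The family consists of the manifolds homeomorphic to $V^d_{g_1}\sqcup\dots\sqcup V^d_{g_c}$.

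Such a manifold has $\beta=\sum_i(g_i+1)$, and the genera determine its homotopy type.

**Reach and conditioning.** The reach $\tau(\mathcal M)$ is the supremum of the $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. We write $\Pi$ for the nearest-point map.

**Definition 2 (Normalized Condition Number).** Let $R(\mathcal M)$ be the radius of the smallest ball containing $\mathcal M$. Set $\kappa(\mathcal M)=R(\mathcal M)/\tau(\mathcal M)$. Let $\kappa^*(\mathcal M)$ be the infimum of $\kappa$ over all homeomorphic copies of $\mathcal M$ in all Euclidean spaces.

**Topology up to a given degree.** The *$k$-type* of a space is the homotopy type obtained by killing its homotopy groups above degree $k$ (Appendix A.1). It determines the homotopy groups and the integral homology groups through degree $k$.

**Problem setup.** The two classes are disjoint nonempty compact sets with $\mathcal M=\mathcal M_0\sqcup\mathcal M_1$. The size of a layered ReLU network is its number of hidden neurons. A network *classifies exactly* if it equals $i$ on $\mathcal M_i$ for $i=0,1$. Its risk is then zero under every distribution on $\mathcal M$.

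## 4 Main Results

We first construct well-conditioned representatives. We then show that complicated types cannot have representatives with $\kappa$ bounded away from $\sqrt2$ from below. Finally we turn to network size.

### 4.1 Best-Conditioned Representatives

Our lower bounds on $\kappa$ start from a classical inequality.

**Lemma 1 (Rankin, 1955).** *If $n$ points in a ball of radius $R$ have pairwise distances at least $s$, then $2R^2\ge s^2(1-1/n)$.*

Different components are at least $2\tau$ apart. Holes supply further separated points.

**Proposition 1 (Separated Points from Homology).** *A set with reach $\tau\in(0,\infty)$ contains $\sum_C\min\{\beta(C),3\}$ points with pairwise distances at least $2\tau$. The sum runs over its components.*

For the upper bound, we lift a simplex to both hemispheres of a sphere. The vertices of the simplex lie just outside the sphere, so the two lifts join near each vertex.

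**Proposition 2 (A Well-Conditioned Handlebody).** *For $m\ge2$ and $0<\eta<1/10$, let*
$$X_m=\Big\{(x,t)\in\mathbb R^m\times\mathbb R:\ x_i\ge0,\ \sum_i x_i=1+\eta,\ |x|^2+t^2=1\Big\}.$$
*Then $\tau(X_m)^2\ge1-(1+\eta)^2/2$. Moreover, $X_2$ is a circle, and $X_m\cong V_{m-1}^{m-1}$ for $m\ge3$.*

Placing these pieces in orthogonal subspaces gives the following result, proved in Appendix A.3.

**Theorem 1 (Best-Conditioned Representatives).** *Let $\mathcal M$ be a $d$-dimensional thickened 1-manifold with genera $g_i$, and put $\beta'=\sum_i\min\{g_i+1,3\}$. Then*
$$\kappa^*(\mathcal M)^2\ge2-2/\beta'.$$
*If $d\ge\max_i g_i$, then also*
$$\kappa^*(\mathcal M)^2\le2-2/\beta.$$
*In particular, $\kappa^*(\mathcal M)=\sqrt{2-2/\beta}$ whenever all genera are at most two.*

Thus every homotopy type in the family has a representative with $\kappa<\sqrt2$.

### 4.2 Finiteness Below the Threshold

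For $\kappa<\sqrt2$, Lemma 1 covers the set by boundedly many patches that contract within it. This does not yet bound the Betti numbers, since a connected graph of any genus is covered by two such patches. We therefore apply the packing bound to *maps into the set*. Two maps at uniform distance less than $2\tau$ are homotopic, so it suffices to keep a separated family of maps.

**Proposition 3 (Finiteness from One Scale).** *Fix integers $N,k\ge1$ and a number $0<s_0<2$. Consider the compact sets of reach at least $1$, in all Euclidean spaces, that contain no $N+1$ points with pairwise distances greater than $s_0$. These sets have finitely many $k$-types.*

*Proof Sketch.* By Ramsey's theorem, a separated family of uniformly Lipschitz maps from a simplex into $\mathcal M$ has bounded size. We use such families as the cells of a complex $Y$ of bounded size. The $k$-type of $\mathcal M$ is a retract of that of $Y$. The corresponding idempotent has a combinatorial description of bounded size, and an idempotent determines its retract. Details are in Appendix A.4.

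The range of scales is optimal. The vertex set of any regular simplex with edge length $2$ has reach $1$ and satisfies the hypothesis with $s_0=2$ and $N=1$.

**Theorem 2 (Dimension-Free Finiteness).** *For every $\kappa_0<\sqrt2$ and $k\ge1$, the compact sets with $\kappa\le\kappa_0$, in all Euclidean spaces, have finitely many $k$-types. For $\kappa_0=\sqrt2$ this fails, already for $k=1$ and connected thickened 1-manifolds.*

For general sets, $k$-types cannot be replaced by homotopy types, because all round spheres have $\kappa=1$. For thickened 1-manifolds the 1-type determines the homotopy type. They also satisfy $\beta=\beta_0+\beta_1$, and for this quantity we have explicit bounds.

**Theorem 3 (Explicit Bounds).** *There is an absolute constant $C$ with the following property. If $\kappa(\mathcal M)^2\le2-\epsilon$ with $0<\epsilon\le1$, then*
$$\beta_0(\mathcal M)+\beta_1(\mathcal M)\le\exp\big(C\epsilon^{-1/2}\log^3(2/\epsilon)\big).$$
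*If $\mathcal M$ also has topological dimension at most $d$, where $d\ge1$, then $\beta_0+\beta_1\le C^d/\epsilon$.*

The proof is in Appendix A.5. By Theorem 1, every positive integer $\beta<2/\epsilon$ occurs in every dimension $d\ge2$. So the order $1/\epsilon$ is optimal for each fixed $d$.

### 4.3 Network Size

Let $S(\kappa_0,D)$ be the least size that suffices to classify exactly every $\mathcal M_0\sqcup\mathcal M_1\subset\mathbb R^D$ with $\kappa\le\kappa_0$.

**Theorem 4 (Network Size at the Threshold).**

1. *If $\kappa_0<\sqrt2$, then $S(\kappa_0,D)\le2$.*
2. *If $D\ge6$, then $\lfloor D/2\rfloor\le S(\sqrt2,D)\le\lfloor D/2\rfloor+3$.*
3. *For fixed $\kappa_0>\sqrt2$, we have $S(\kappa_0,D)=e^{\Theta(D)}$ as $D\to\infty$.*

*Both lower bounds hold within the thickened 1-manifold family.*

Parts 1 and 3 follow from standard separation and capacity arguments. In part 2, the hard example is a union of two topological balls. The proof is in Appendix A.6.

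## 5 Conclusion

A bound $\kappa\le\kappa_0$ controls the topology of thickened 1-manifolds independently of dimension exactly when $\kappa_0<\sqrt2$. From $\sqrt2$ onward it excludes none of their homotopy types, so the Betti numbers carry information that the condition number cannot supply.

Three questions remain open. We do not know $\kappa^*$ when a component has genus at least three. The dimension-free growth rate in Theorem 3 is only located between order $1/\epsilon$ and the stated exponential. Finally, for general compact sets we bound each Betti number, but not their sum over all degrees.

## References

- P. Balister, B. Bollobás, M. Campos, S. Griffiths, E. Hurley, R. Morris, J. Sahasrabudhe, M. Tiba. Upper bounds for multicolour Ramsey numbers. arXiv:2410.17197, 2024.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
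- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.
- M. Bianchini, F. Scarselli. On the complexity of neural network classifiers. *IEEE Trans. Neural Netw. Learn. Syst.*, 2014.
- J.-D. Boissonnat, A. Lieutier, M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 2019.
- J. Cheeger. Finiteness theorems for Riemannian manifolds. *Amer. J. Math.*, 1970.
- O. Chodosh, C. Li. Immersions with small normal curvature. arXiv:2602.15728, 2026.
- T.-K. A. Chow, J. Wan. Maximal normal curvature and Veronese rigidity. arXiv:2607.00949, 2026.
- S. Eilenberg, J. Zilber. Semi-simplicial complexes and singular homology. *Ann. of Math.*, 1950.
- E. Ergen, M. Grillo. Topological expressivity of ReLU neural networks. *COLT*, 2024.
- M. Farber. Topological complexity of motion planning. *Discrete Comput. Geom.*, 2003.
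- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- M. Gromov. Isometric immersions with controlled curvatures. arXiv:2212.06122, 2022.
- K. Grove, P. Petersen. Bounding homotopy types by geometry. *Ann. of Math.*, 1988.
- G. Naitzat, A. Zhitnikov, L.-H. Lim. Topology of deep neural networks. *JMLR*, 2020.
- D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.
- P. Petersen. A finiteness theorem for metric spaces. *J. Differential Geom.*, 1990.
- A. Petrunin. Veronese minimizes normal curvatures. arXiv:2408.05909, 2024.
- R. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
- J. Yao, M. Goswami, C. Chen. A theoretical study of neural network expressive power via manifold topology. arXiv:2410.16542, 2024.

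## A Appendix

### A.1 Additional Definitions

**Complexes.** The standard simplex $\Delta^j\subset\mathbb R^{j+1}$ carries its Euclidean metric. A *$\Delta$-complex* is obtained by gluing ordered simplices along order-preserving face maps. A *$\Delta$-map* sends each simplex to a simplex of the same dimension, preserving the vertex order. A simplicial complex becomes a $\Delta$-complex once its vertices are ordered.

**Postnikov sections.** For a space $X$ with the homotopy type of a CW complex, $P_kX$ is obtained by attaching cells to kill the homotopy groups above degree $k$ in every component. The $k$-type of $X$ is the homotopy type of $P_kX$. We use two standard facts. The construction $P_k$ is a functor on the homotopy category, and it turns the inclusion of a $(k+1)$-skeleton into an isomorphism.

### A.2 Preliminary Results

Let $\mathcal M$ have reach at least $\tau>0$.

**(F1) Projection** (Federer, 1959, Theorem 4.8). For $r<\tau$, the map $\Pi$ is $\tau/(\tau-r)$-Lipschitz on the closed $r$-neighborhood of $\mathcal M$. Hence $\mathcal M$ is a deformation retract of its open $\tau$-neighborhood. It therefore has the homotopy type of a CW complex, and its homology is finitely generated.

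If $x,y\in\mathcal M$ and $|x-y|<2\tau$, then
$$t\mapsto\Pi((1-t)x+ty),\qquad 0\le t\le1,\tag{A.1}$$
is a path in $\mathcal M$ depending continuously on $(x,y)$. In particular, distinct components are at least $2\tau$ apart.

**(F2) Short paths** (Boissonnat et al., 2019, Theorem 1). Points $x,y\in\mathcal M$ with $|x-y|<2\tau$ are joined in $\mathcal M$ by a path of length at most $2\tau\arcsin(|x-y|/2\tau)$.

**(F3) Tangent cones** (Federer, 1959, Theorems 4.8 and 4.18). The tangent cone $T_x$ at $x\in\mathcal M$ is convex. For $v\in T_x$, we have $\operatorname{dist}(x+tv,\mathcal M)=o(t)$ as $t\downarrow0$. For $y\in\mathcal M$, we have $\operatorname{dist}(y-x,T_x)\le|y-x|^2/2\tau$.

*Proof of Lemma 1.* Center the ball at the origin. Then
$$n(n-1)s^2\le\sum_{i,j}|x_i-x_j|^2=2n\sum_i|x_i|^2-2\Big|\sum_i x_i\Big|^2\le2n^2R^2.\qquad\square$$

### A.3 Best-Conditioned Representatives

*Proof of Proposition 1.* By (F1), it suffices to treat one component $C$. If all distances in $C$ are less than $2\tau$, then (A.1) contracts $C$ to a point. This settles the case $\beta(C)\le2$.

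Suppose $\beta(C)\ge3$. Choose linearly independent homogeneous cohomology classes $a,b$ of positive degree. Let $a_i,b_i$ be their pullbacks under the $i$-th projection $C^3\to C$, and set
$$\omega=(a_1-a_2)(a_2-a_3)(b_3-b_1).$$
Only two terms of the expansion involve all three indices. Under the Künneth isomorphism, the component of $\omega$ in $H^{>0}(C)^{\otimes3}$ is therefore
$$a\otimes a\otimes b\ \pm\ b\otimes a\otimes a\ne0.$$

Let $U_{ij}\subset C^3$ be the open set where $|x_i-x_j|<2\tau$. By (A.1), the $i$-th and $j$-th projections are homotopic on $U_{ij}$. So the three factors of $\omega$ vanish on $U_{12}$, $U_{23}$ and $U_{31}$, respectively. If these sets covered $C^3$, the relative cup product would give $\omega=0$. Hence some triple lies in none of them. $\square$

*Proof of Proposition 2.* Let $\Sigma=\{x\ge0:\sum_i x_i=1+\eta\}$ and $T=\Sigma\cap\{|x|\le1\}$. The vertices of $\Sigma$ have norm greater than $1$.

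**Topology.** Let $T'\subset\Sigma$ be the truncated simplex defined by $x_i\le\frac23(1+\eta)$ for all $i$. On $T'$ we have $|x|^2\le\frac23(1+\eta)^2<1$. The $m$ corners cut off from $\Sigma$ are disjoint cones over the truncation facets $F_1,\dots,F_m$.

Each segment from $F_i$ to the $i$-th vertex meets the unit sphere exactly once, at a point depending continuously on the segment. Thus $T$ is $T'$ with a collar attached to each $F_i$, and $|x|=1$ exactly at the free ends of these collars.

It follows that $X_m$ consists of two mirror copies of the $(m-1)$-ball $T'$, joined by the $m$ tubes $F_i\times[-1,1]$. It is orientable, since the two copies can be given opposite orientations. So it is a circle for $m=2$, and $V^{m-1}_{m-1}$ for $m\ge3$.

**Reach.** A nearest point of $X_m$ to $(a,b)$ maximizes $\langle a,x\rangle+bt$. If $b\ne0$, then $t=\operatorname{sign}(b)\sqrt{1-|x|^2}$, and $x$ maximizes the strictly concave function $\langle a,x\rangle+|b|\sqrt{1-|x|^2}$ on the convex set $T$. So the nearest point is unique.

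Suppose $b=0$ and there are two nearest points. The average of their $x$-coordinates maximizes $\langle a,\cdot\rangle$ on $T$ and has norm less than $1$. It is therefore a local maximizer on $\Sigma$, and hence a global one. It is not a vertex, so the largest coordinate $\alpha$ of $a$ occurs at least twice. Consequently
$$\operatorname{dist}((a,0),X_m)^2=1+|a|^2-2(1+\eta)\alpha\ge1+2\alpha^2-2(1+\eta)\alpha\ge1-\tfrac12(1+\eta)^2.\qquad\square$$

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and Lemma 1 with $s=2\tau$. It is trivial for copies of zero reach, and copies of infinite reach are convex and have $\beta'=1$.

For the upper bound, put $X_1=\{(1,0)\}$ and $\tau_\eta^2=1-(1+\eta)^2/2$. For $d\ge g$, Proposition 2 gives
$$X_{g+1}\times[0,\eta]^{d-g}\cong V_g^d.$$
Nearest points in a product are found factor by factor, so this set has reach at least $\tau_\eta$.

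Place one such set for each $g_i$ in its own block of coordinates, and let $\mathcal M'$ be the union. All its points have norm at least $1$, so different components are at least $\sqrt2>2\tau_\eta$ apart. Hence $\tau(\mathcal M')\ge\tau_\eta$.

There are $\sum_i(g_i+1)=\beta$ coordinates of type $x$. Let $c$ equal $1/\beta$ in these coordinates and $0$ elsewhere. Every $z\in\mathcal M'$ satisfies $\langle z,c\rangle\ge1/\beta$ and $|z|^2\le1+d\eta^2$. Thus $|z-c|^2\le1+d\eta^2-1/\beta$, and
$$\kappa(\mathcal M')^2\le\frac{1+d\eta^2-1/\beta}{\tau_\eta^2}\longrightarrow2-\frac2\beta\qquad(\eta\to0).\qquad\square$$

### A.4 Finiteness Below the Threshold

*Proof of Proposition 3.* Put $s=(s_0+2)/2$, $\lambda=2/(2-s)$ and $n=k+1$. A quantity is called *bounded* if it is bounded in terms of $N,s_0,k$ only.

**Step 1: Separated families of maps.** Consider $L$-Lipschitz maps $\Delta^j\to\mathcal M$ with pairwise uniform distances greater than $s$. Fix a finite $(s-s_0)/2L$-dense subset of $\Delta^j$. Any two of the maps differ by more than $s_0$ at some point of this subset. Color the pair by such a point.

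By hypothesis there is no monochromatic clique of size $N+1$. Ramsey's theorem therefore bounds the number of maps in terms of $N,s_0,L,j$.

**Step 2: Constants.** For $j\ge1$, radial projection from the point at height $j+1$ above the barycenter gives a retraction
$$r_j:\Delta^j\times[0,j]\to W_j=(\Delta^j\times\{0\})\cup(\partial\Delta^j\times[0,j]).$$
Let $c_j\ge1$ be its Lipschitz constant. If a continuous map on $W_j$ is $A$-Lipschitz on each face, its composition with $r_j$ is $c_jA$-Lipschitz. Indeed, this holds on the preimage of each face, and these finitely many closed convex sets cover the convex prism. Define
$$L_0=1,\qquad A_j=\lambda(L_j+2),\qquad L_{j+1}=c_{j+1}A_j.$$

**Step 3: The model.** We build a $\Delta$-complex $Y$ and a map $f:Y\to\mathcal M$ by induction on $j=0,\dots,n$, starting from the empty complex.

For each $\Delta$-map $b:\partial\Delta^j\to Y^{(j-1)}$, choose a maximal family of $L_j$-Lipschitz maps $\phi:\Delta^j\to\mathcal M$ that extend $fb$ and have pairwise uniform distances greater than $s$. The family is empty if no such extension exists. For each $\phi$, attach a $j$-simplex along $b$ and let $f=\phi$ on it. For $j=0$, the only $b$ is the empty map.

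By Step 1 and induction, $Y$ has a bounded number of simplices.

**Step 4: Lifting to the model.** Let $Z$ be a finite ordered simplicial complex of dimension at most $n$, and let $\theta:Z\to\mathcal M$ be 1-Lipschitz on each simplex. We claim that there is a $\Delta$-map $\xi:Z\to Y$ with $f\xi\simeq\theta$.

We construct $\xi$ together with a homotopy $H:Z\times[0,n+1]\to\mathcal M$ starting at $\theta$. Over each $j$-simplex, $H$ will be $A_j$-Lipschitz and will equal $f\xi$ from time $j+1$ onward.

Suppose both are defined over the $(j-1)$-skeleton, and identify a given $j$-simplex with $\Delta^j$. If $j\ge1$, then $H$ is already prescribed on $W_j$, and we extend it to $\Delta^j\times[0,j]$ using $r_j$. In all cases, $\psi=H(\cdot,j)$ is $L_j$-Lipschitz and equals $f\xi$ on $\partial\Delta^j$.

By maximality, the family for $b=\xi|_{\partial\Delta^j}$ contains a map $\phi$ with $\|\phi-\psi\|_\infty\le s$. Let $\xi$ send our simplex to the simplex of $\phi$. Set
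$$H(x,j+t)=\Pi((1-t)\psi(x)+t\phi(x)),\qquad0\le t\le1,$$
and keep $H$ stationary afterward. This agrees with the stationary homotopy on the boundary. The argument of $\Pi$ is $(L_j+2)$-Lipschitz and stays within $s/2$ of $\mathcal M$. By (F1), $H$ is $A_j$-Lipschitz over the simplex. This proves the claim.

**Step 5: A self-map of the model.** Put $\delta=1/(4(n+1))$. Since the $L_j$ are bounded, a fixed bounded number of barycentric subdivisions turns $Y$ into a simplicial complex $Y'$ whose simplices have $f$-images of diameter at most $\delta/2$.

Choose a finite set $Q\subset\mathcal M$ that contains the images of the vertices of $Y'$ and whose open $\delta/2$-balls cover $\mathcal M$. Its size need not be bounded. Let $K$ be the abstract simplicial complex of subsets of $Q$ with diameter at most $\delta$, and let $i:K^{(n)}\to K$ be the inclusion. Define three maps.

- The map $\theta:K\to\mathcal M$ is affine interpolation followed by $\Pi$. On simplices of dimension at most $n$, its Lipschitz constant is at most $2\delta\sqrt{n+1}\le1$.
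- The map $\iota:\mathcal M\to K$ is given by a partition of unity subordinate to the $\delta/2$-balls.
- The map $u:Y'\to K^{(n)}$ is simplicial and sends each vertex $v$ to $f(v)$.

The affine image of $\iota(x)$ is within $\delta/2$ of $x$. Projecting the segment between them gives $\theta\iota\simeq\mathrm{id}$. For $y\in Y$, both $\iota f(y)$ and $u(y)$ are supported on points of $Q$ within $\delta/2$ of $f(y)$. These points span a simplex of $K$, so linear interpolation gives $\iota f\simeq iu$.

Step 4 yields $\xi:K^{(n)}\to Y$ with $f\xi\simeq\theta i$. Put $e=\xi u:Y\to Y$. On each simplex of $Y'$, the map $e$ is a simplicial map onto a standard simplex, followed by the characteristic map of a simplex of $Y$. Hence there are boundedly many possible pairs $(Y,e)$ up to isomorphism.

**Step 6: The pair determines the $k$-type.** Write a bar for the functor $P_k$. Since $\bar i$ is invertible, we can define
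$$\rho=\bar\xi\,\bar i^{-1}\,\bar\iota:P_k\mathcal M\to P_kY.$$
The homotopies in Step 5 give $\bar f\rho=\mathrm{id}$ and $\rho\bar f=\bar e$.

Suppose two sets produce the same pair $(Y,e)$, with maps $f_1,\rho_1$ and $f_2,\rho_2$. Then
$$(\bar f_1\rho_2)(\bar f_2\rho_1)=\bar f_1\bar e\rho_1=\bar f_1\rho_1\bar f_1\rho_1=\mathrm{id}.$$
The same holds with the indices exchanged, so the two sets have the same $k$-type. $\square$

*Proof of Theorem 2.* Rescale so that $\tau\ge1$ and $R\le\kappa_0$. Choose $s_0$ with $\sqrt2\,\kappa_0<s_0<2$. By Lemma 1, the hypothesis of Proposition 3 holds with $N=\lfloor s_0^2/(s_0^2-2\kappa_0^2)\rfloor$.

For the failure at $\sqrt2$, Theorem 1 provides a copy of $V_g^g$ with $\kappa<\sqrt2$ for every $g\ge2$. $\square$

### A.5 Explicit Bounds

We replace Ramsey's theorem by a simultaneous form of Rankin's bound. The polynomial below combines Newman's (1964) product with the device of clearing denominators from Beigel et al. (1995). Balister et al. (2024) use a test function of similar shape for several inner products at once.

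**Lemma 2 (Simultaneous Rankin Bound).** *Let $0<\gamma\le1/2$. Consider $m$ tuples, each consisting of $\ell$ vectors of norm at most $1$. Suppose any two of the tuples, $x$ and $y$, satisfy $\langle x_i,y_i\rangle\le-\gamma$ for some $i$. Then*
$$\log m=O\big(\ell\log(2\ell)\log^2(1/\gamma)\big).$$

*Proof.* Put $J=\lceil\log_2(1/\gamma)\rceil$, $q=\lceil\log_2(2\ell)\rceil$ and
$$p(z)=\prod_{j=0}^J(1+2^jz)^{2q}\ge0.$$
Let $z\in[-1,-\gamma]$. Every $j$ satisfies $|1+2^jz|\le1-2^jz$. Some $j$ has $2^j|z|\in[1,2]$, and then $|1+2^jz|\le(1-2^jz)/3$. Thus $p(-z)\ge9^qp(z)\ge(\ell+1)p(z)$. Define
$$F(z_1,\dots,z_\ell)=\prod_i p(z_i)+\sum_i\big(p(z_i)-p(-z_i)\big)\prod_{j\ne i}p(z_j).$$
This polynomial has nonnegative coefficients and constant term $1$. It also equals
$$(\ell+1)\prod_i p(z_i)-\sum_i p(-z_i)\prod_{j\ne i}p(z_j),$$
so it is nonpositive whenever some $z_i\in[-1,-\gamma]$.

Sum $F(\langle x_1,y_1\rangle,\dots,\langle x_\ell,y_\ell\rangle)$ over all ordered pairs of tuples. By the Schur product theorem, every monomial contributes a nonnegative amount, so the sum is at least $m^2$. The off-diagonal terms are nonpositive, and each diagonal term is at most $(\ell+1)p(1)^\ell$. Hence $m\le(\ell+1)p(1)^\ell$. Finally, $\log p(1)=O(qJ^2)$. $\square$

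*Proof of Theorem 3.* Normalize so that $\tau\ge1$ and $|x|^2\le2-\epsilon$ on $\mathcal M$. Let $P\subset\mathcal M$ be a maximal set with pairwise distances at least $2$. Lemma 1 gives $|P|\le2/\epsilon$. By (F2), every point of $\mathcal M$ is joined to $P$ by a path of length at most $\pi$.

**The dimension-free bound.** Every loop is homotopic to a rectifiable one, obtained by projecting a fine inscribed polygon. Cut this loop into arcs of length at most $1/2$, and join the cut points to $P$. The loop becomes a concatenation of paths of length at most $7$ with endpoints in $P$.

Suppose there are at most $m$ homotopy classes of such paths for each pair of endpoints. The graph on $P$ with one edge per class maps to $\mathcal M$ surjectively on $H_0$ and $H_1$. Thus
$$\beta_0+\beta_1\le|P|+m|P|^2.\tag{A.2}$$

Put $\ell=\lceil8/\sqrt\epsilon\,\rceil$ and $h=7/\ell$, so that $h^2<\epsilon\le1$. Divide each path into $\ell$ arcs of length at most $h$. Within the open 1-neighborhood $U$ of $\mathcal M$, the path is homotopic to its inscribed polygon.

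Take two paths with the same endpoints and with division points $x_i$ and $y_i$. Suppose $\langle x_i,y_i\rangle\ge-\epsilon/2$ for every $i$. Then $|x_i-y_i|^2\le4-\epsilon$. A point of the linear homotopy between the polygons has the form $z=(1-v)a+vb$, where
$$a=(1-t)x_i+tx_{i+1},\qquad b=(1-t)y_i+ty_{i+1}.$$
With the corresponding convex weights, the mean squared distance from $z$ to these four division points is
$$v(1-v)|a-b|^2+t(1-t)\big((1-v)|x_i-x_{i+1}|^2+v|y_i-y_{i+1}|^2\big)\le\frac{4-\epsilon+h^2}{4}<1.$$
So $z\in U$. Applying $\Pi$ shows that the paths are homotopic in $\mathcal M$ relative to their endpoints.

Therefore nonhomotopic paths satisfy $\langle x_i,y_i\rangle<-\epsilon/2$ for some $1\le i\le\ell$. Divide all vectors by $\sqrt2$ and apply Lemma 2 with $\gamma=\epsilon/4$. This gives $\log m=O(\epsilon^{-1/2}\log^3(2/\epsilon))$, and (A.2) proves the first bound.

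**The bound in dimension $d$.** Each tangent cone $T_x$ spans at most $d$ dimensions. Otherwise it contains a $(d+1)$-ball $B$. The convergence in (F3) is uniform on $B$, because the functions $v\mapsto\operatorname{dist}(x+tv,\mathcal M)/t$ are 1-Lipschitz. The maps $v\mapsto\Pi(x+tv)$ then send $B$ into $\mathcal M$ with fibers of diameter tending to zero. By the Lebesgue covering theorem, this is impossible for a target of dimension at most $d$.

Put $r=1/100$ and extend $P$ to a maximal $r$-separated set $Q\subset\mathcal M$. Let $G$ be the graph joining points of $Q$ at distance at most $3r$. By (F3), a vertex and its neighbors lie within $9r^2/2$ of a $d$-plane through that vertex. Their projections are $r/2$-separated in a $d$-ball of radius $3r$, so there are at most $13^d$ of them.

Divide a path into arcs of length at most $r$ and replace the division points by nearest points of $Q$. This gives a walk in $G$. Every vertex is thus within $315$ steps of $P$, so $|Q|\le13^{315d}|P|$. For a loop, the resulting closed polygon is linearly homotopic to the loop within $U$. Hence projecting the edges gives a map $G\to\mathcal M$ that is surjective on $H_0$ and $H_1$, and
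$$\beta_0+\beta_1\le13^d|Q|\le2\cdot13^{316d}/\epsilon.\qquad\square$$

### A.6 Network Size

*Proof of Theorem 4.* Write $\sigma$ for the ReLU function. If a continuous function $F$ is positive on $\mathcal M_1$ and negative on $\mathcal M_0$, then $\sigma(tF)-\sigma(tF-1)$ classifies exactly for large $t$. This costs two extra neurons.

Center the smallest enclosing ball at the origin. The classes are at least $2\tau$ apart by (A.1), so
$$\langle x,y\rangle\le R^2-2\tau^2\qquad(x\in\mathcal M_1,\ y\in\mathcal M_0).\tag{A.3}$$

**Below the threshold.** The right side of (A.3) is negative, and the inequality extends to the convex hulls. The hulls are therefore disjoint, and $F$ can be taken affine.

**At the threshold: upper bound.** All the inner products in (A.3) are nonpositive. Also $0\notin\mathcal M$, since $R<2\tau$.

We prove the following claim by induction on the dimension of a Euclidean space $E$. Let $A,B\subset E\setminus\{0\}$ be compact, possibly empty, with $\langle a,b\rangle\le0$ for all $a\in A$ and $b\in B$. Then some $F$ is positive on $A$ and negative on $B$, where $F$ is an affine function plus a signed sum of at most $\lfloor\dim E/2\rfloor$ absolute values of linear forms.

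First suppose that some $v\ne0$ has $\langle v,\cdot\rangle\ge0$ on $A\cup(-B)$. Apply the induction hypothesis to $A\cap v^\perp$ and $B\cap v^\perp$, and extend the resulting function $F'$ to $E$ by orthogonal projection. The form $\langle v,\cdot\rangle$ is strictly positive on the compact set $A\cap\{F'\le0\}$ and strictly negative on the compact set $B\cap\{F'\ge0\}$. So $F=F'+t\langle v,\cdot\rangle$ works for large $t$.

Otherwise $A\cup(-B)$ generates $E$ as a convex cone. Let $C_A$ and $C_B$ be the convex cones generated by $A$ and $B$. For $a\in A$, write $-a=a'-b'$ with $a'\in C_A$ and $b'\in C_B$. Then $|b'|^2=\langle a+a',b'\rangle\le0$, so $-a\in C_A$. Thus $C_A$ is a subspace and $B\subset C_A^\perp$.

Take the $\ell_1$-norm, in an orthonormal basis, of the projection onto the smaller of $C_A$ and $C_A^\perp$. It is positive on one of the two sets and zero on the other. Subtracting a small constant and choosing the sign gives $F$. This proves the claim.

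Since $|z|=2\sigma(z)-z$, each absolute value costs one neuron. The total affine part costs one more on a compact set. With the two final neurons, the size is at most $\lfloor D/2\rfloor+3$.

**At the threshold: lower bound.** Put $n=\lfloor D/2\rfloor$. Let the classes be closed unit hemispheres in two orthogonal $n$-dimensional subspaces. Each is an $(n-1)$-ball. A point with several nearest points on a hemisphere projects, in that hemisphere's subspace, to a nonpositive multiple of the pole. It is therefore at distance at least $1$ from the hemisphere. The two classes are $\sqrt2$ apart, so their union has $\tau\ge1/\sqrt2$ and $R\le1$.

If the first weight matrix of a network has fewer than $n$ rows, its kernel contains a line in each subspace. Each of these lines meets the corresponding closed hemisphere. The network then takes the same value at a point of each class, so it cannot classify exactly.

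**Above the threshold: upper bound.** A maximal $\tau/2$-separated set $Q\subset\mathcal M$ has at most $(1+4\kappa_0)^D$ points. Put $Q_i=Q\cap\mathcal M_i$. The function
$$F(x)=\max_{q\in Q_1}\big(2\langle q,x\rangle-|q|^2\big)-\max_{q\in Q_0}\big(2\langle q,x\rangle-|q|^2\big)$$
equals $\operatorname{dist}(x,Q_0)^2-\operatorname{dist}(x,Q_1)^2$, so it has the required signs. Binary trees of pairwise maxima compute it with $O(|Q|)$ neurons.

**Above the threshold: lower bound.** Choose $\alpha\in(0,1)$ with $2/(1-\alpha)<\kappa_0^2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product above $\alpha$ with probability at most $e^{-\alpha^2D/2}$. Hence there are $m=\lfloor e^{\alpha^2D/4}\rfloor$ unit vectors with pairwise inner products at most $\alpha$.

Balls of a small radius $\eta$ around these vectors form a thickened 1-manifold with $R\le1+\eta$ and $\tau\ge\sqrt{(1-\alpha)/2}-\eta$. For small $\eta$ it has $\kappa\le\kappa_0$. Any assignment of the balls to two classes is allowed, so networks of size $S=S(\kappa_0,D)$ shatter the $m$ centers.

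All these networks fit into one architecture with $S$ hidden layers of width $S$, which has $W=O(DS+S^3)$ parameters. A ReLU architecture with $W$ parameters and $L$ layers has VC dimension $O(WL\log W)$ (Bartlett et al., 2019). So $m$ is at most polynomial in $S$ and $D$, and $S\ge e^{\Omega(D)}$. $\square$
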